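# An online Kiefer–Wolfowitz theorem for sequential design with model selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sequential design for a linear model whose regressors are born and die during the experiment, no design point ever being erased. If $c>1$ points are available per birth and the model reaches dimension $p$, the smallest maximal variance $\tau^*$ that can be guaranteed at every step satisfies $(1+\tau^*)^{c-1}=p(\log p)^{O(1)}$. The sequential D-optimal algorithm meets this bound for every family of functions and every model selection method. Along a sequence of births, its Lebesgue constant is $O(p^{c/(2(c-1))})$, and this exponent is also optimal. For smooth multi-resolution families, its efficiency is bounded below by a constant.

*Key words:* Sequential Optimal Design, Model Selection, Lebesgue Constant, Multi-resolution Analysis

*MSC:* 62K05, 62L05, 41A65

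## 1. Introduction

This paper determines what a sequential design loses when the model is selected during the experiment. The question comes from Cohen and Gadat [1] (see also [2]). Their algorithm alternates a birth or death of a basis function with the addition of the best design point for the current model. Measurements are costly, so all earlier points are kept. They locate the D-optimal points for the Schauder basis and prove convergence when the model is frozen. They leave open the case of smooth multi-resolution families and the behavior of the algorithm when model and design evolve together.

For a fixed model of dimension $p$, optimal design theory is complete. By the Kiefer–Wolfowitz theorem [3], the best maximal variance of an approximate design of size $n$ is $p/n$. The sequential D-optimal algorithm reaches this value asymptotically [4, 5, 6]. A number of points proportional to $p$ also gives a Lebesgue constant, that is, an amplification of the bias, of order $\sqrt p$ [7, 8]. These results need the model in advance, as do the oversampling methods of [9] and the nested kernel designs of [10].

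Less is known for a model revealed one function at a time. The empirical interpolation method adds one point per function. Its Lebesgue constant is at most $2^p-1$, and this value is attained [11, 12]; see also the discussion in [13]. The random schemes of [14, 15] obtain $L^2$ stability from $O(p\log p)$ points, for a given sequence of nested spaces. We know of no earlier polynomial bound with $O(p)$ points for an arbitrary data-driven sequence.

We first prove such a bound for the sequential D-optimal algorithm. We then show that no sequential rule does better, up to logarithmic factors. The table summarizes the result for fixed $c>1$ and $\tau>0$.

| | Model known in advance | Model revealed by births |
|---|---|---|
| Maximal variance with $cp$ points | $O(1)$ | $p^{\frac1{c-1}+o(1)}$ |
| Lebesgue constant with $cp$ points | $O(\sqrt p)$ | $p^{\frac c{2(c-1)}+o(1)}$ |
| Points needed for variance $\tau$ | at most $p+p/\tau$ | $(1+o(1))\dfrac{p\log p}{\log(1+\tau)}$ |

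We also show that the loss disappears for smooth multi-resolution families, and that a loss remains for Schauder functions tensorized in high dimension.

Counting steps through the growth of a determinant is a classical idea [4, 6, 16, 17], and our potential is the maximal information gain of [18]. The new ingredients are its control across births and deaths, and the matching lower bounds.

Section 2 gives the definitions and the algorithm. Section 3 states the upper bounds and Section 4 the lower bounds. The proofs are in the appendix.

## 2. Model

### 2.1. Variance and bias of a design

Let $E$ be a compact metric space. A signal $\eta\in C(E)$ is measured with independent centered errors of variance $\sigma^2$. A *model* is a finite-dimensional subspace $V\subset C(E)$. A *design* $\mathbf x$ is a finite list of points of $E$, with repetitions allowed, which we identify with its counting measure.

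Write $\|g\|_{\mathbf x}^2=\sum_{\xi\in\mathbf x}g(\xi)^2$. If $\Lambda(t)$ is the vector of values of a basis of $V$, the information matrix is $M_V(\mathbf x)=\sum_{\xi\in\mathbf x}\Lambda(\xi)\Lambda(\xi)^T$. The variance function and its maximum are

$$
d_{\mathbf x,V}(t)=\Lambda(t)^TM_V(\mathbf x)^{-1}\Lambda(t)=\sup_{g\in V\setminus\{0\}}\frac{g(t)^2}{\|g\|_{\mathbf x}^2},\qquad \delta(\mathbf x,V)=\max_{t\in E}d_{\mathbf x,V}(t).\tag{1}
$$

We set $\delta=\infty$ if the matrix is singular. For $V=\{0\}$, the determinant is $1$ and $\delta=0$.

The least squares estimate $\hat\eta(t)$ has variance $\sigma^2d_{\mathbf x,V}(t)$. The integral of $d_{\mathbf x,V}$ against a probability measure is the trace criterion of [1], and it is at most $\delta$.

The bias is governed by the *Lebesgue constant* $\mathcal L(\mathbf x,V)$. It is the infimum of the $A$ for which some reconstruction map $\mathcal R$, linear or not, satisfies

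$$
\|\eta-\mathcal R(\eta|_{\mathbf x})\|_\infty\le A\,\mathrm{dist}_\infty(\eta,V)\qquad\text{for all }\eta\in C(E).
$$

For a design of $n$ points, least squares gives

$$
\mathcal L(\mathbf x,V)\le 1+\sqrt{n\,\delta(\mathbf x,V)}.\tag{2}
$$

If $\dim V=p\le n$, every design of $n$ points has $\delta\ge p/n$, and an exact D-optimal design has $\delta\le p/(n-p+1)$. These facts give the first column of the table (see Proposition 1).

### 2.2. The sequential algorithm

We start from the model $\{0\}$ and the empty design. The model evolves by two kinds of *moves*.

- A *birth* replaces $V$ by $V\oplus\mathbb R\Lambda$ for some $\Lambda\in C(E)\setminus V$.
- A *death* replaces $V$ by any subspace of $V$, possibly $V$ itself.

Nothing is assumed about the choice of the moves. They may depend on the design, on the measurements and on extra randomness. Simulated annealing as in [1], stepwise regression and LASSO paths are all allowed.

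A *D-step* appends to $\mathbf x$ a maximizer of $\xi\mapsto\det M_V(\mathbf x\cup\xi)$. We consider two schedules.

- **Free algorithm.** Each iteration consists of one move followed by one D-step. This is the loop of [1] with the determinant criterion.
- **Algorithm with threshold $\tau$.** After each move, D-steps are made as long as $\delta>\tau$.

The second schedule guarantees $\delta\le\tau$ before each new move. The question is how many points it uses.

## 3. Efficiency of the sequential D-optimal design

### 3.1. Arbitrary families of functions

**Theorem 1.** *Consider any sequence of moves along which the dimension stays at most $p$.*

*(a) Run $n$ iterations of the free algorithm, of which $b\ge1$ are births. Let $\delta_k$ be the maximal variance just before the $k$-th D-step. Then*

$$
\sum_{k\le n,\ k\text{ not a birth}}\log(1+\delta_k)\le b\log\frac{e\,p\,n}{b}.
$$

*(b) Let $c>1$ and $\tau>0$ satisfy*

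$$
(1+\tau)^{c-1}\ge e^2\big(1+pc\min(1,\tau)\big).\tag{3}
$$

*Then, for every $b$, the algorithm with threshold $\tau$ has used at most $cb$ points after $b$ births.*

Part (a) is a rate for the variance of the coupled algorithm. If one iteration in $c$ is a birth, the geometric mean of $1+\delta_k$ over the other iterations is at most $(epc)^{1/(c-1)}$. The cooling schedule enters only through the number of accepted births and the dimension.

For a sequence of births, the final dimension need not be known.

**Theorem 2.** *Let $c>1$ and let $V_1\subset V_2\subset\cdots$ be any sequence of births. Use the threshold $\tau_k=(eck)^{1/(c-1)}-1$ after the $k$-th birth. The resulting nested designs satisfy, for all $k$,*

$$
|\mathbf x_k|\le ck,\qquad \delta(\mathbf x_k,V_k)\le (eck)^{\frac1{c-1}},\qquad \mathcal L(\mathbf x_k,V_k)\le 1+(eck)^{\frac{c}{2(c-1)}} .
$$

*The last bound is achieved by unweighted least squares.*

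Any fixed amount of oversampling therefore replaces the exponential bound of empirical interpolation by a polynomial one. With two points per function, the growth is linear.

**Remark 1.** *When the moves depend on the noise, $\sigma^2d_{\mathbf x,V}$ is only a nominal variance. A risk bound follows if each point is measured twice, one series driving the moves and the other being used for the fit. Conditionally on the first series and on the moves, a design of $n$ points with $\delta\le\tau$ gives, for every $t$,*

$$
\mathbb E|\hat\eta(t)-\eta(t)|^2\le(1+\sqrt{n\tau})^2\,\mathrm{dist}_\infty(\eta,V)^2+\sigma^2\tau .
$$

### 3.2. Smooth multi-resolution families

Let $(\Lambda_\lambda)$ be a family of functions on $[0,1]^D$, each having a level $j\ge0$. Assume that there are positive constants $H,\alpha,S,\kappa$ with the following properties.

- **(H1)** A function of level $j$ satisfies $|\Lambda_\lambda|\le1$ and $|\Lambda_\lambda(t)-\Lambda_\lambda(t')|\le H(2^j|t-t'|_\infty)^\alpha$.
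- **(H2)** A function of level $j$ vanishes outside at most $S$ dyadic cubes of side $2^{-j}$. At each point, at most $S$ functions of each level are nonzero.
- **(H3)** Every finite sum satisfies $\|\sum a_\lambda\Lambda_\lambda\|_\infty\ge\kappa\max|a_\lambda|$.

After normalization, these hold for the Schauder basis and for periodized, compactly supported, Hölder continuous orthonormal or biorthogonal wavelets. Condition (H3) says that the coefficient functionals are uniformly bounded on $C(E)$.

**Theorem 3.** *Assume (H1)–(H3), and put*

$$
\rho=2S+\frac{2SH}{1-2^{-\alpha}},\qquad C_0=4\log_2\frac{2e\rho}{\kappa}.
$$

*For any sequence of births from the family and any $\tau\le1$, the algorithm with threshold $\tau$ satisfies, for all $k$,*

$$
\delta(\mathbf x_k,V_k)\le\tau\le C_0\,\frac{k}{|\mathbf x_k|}.
$$

At every step, the design is thus within a factor $C_0$ of the Kiefer–Wolfowitz bound. The selected functions need not form a tree, and their resolution is unrestricted. For isotropic tensor-product wavelets, $C_0=O(D)$. Deaths can be included by keeping the dead functions in the determinant, in which case $k$ counts all the functions born so far.

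## 4. Optimality among all sequential rules

A *rule* sees the births one at a time and appends finitely many points after each of them. It may know $E$ and the number $p$ of births in advance, and it may spread its budget as it likes.

### 4.1. The maximal variance

Let $\tau^*(p,c)$ be the infimum of the $\tau$ for which some rule uses at most $cp$ points and ensures $\delta(\mathbf x_k,V_k)\le\tau$ for all $k\le p$. The guarantee must hold for every $E$ and every sequence of $p$ births. The next theorem is our main result.

**Theorem 4.** *There is an absolute constant $p_0$ such that, for all $p\ge p_0$ and all $c\ge1+1/\log p$,*

$$
\log p-3\log\log p-8\ \le\ (c-1)\log\big(1+\tau^*(p,c)\big)\ \le\ \log p+\log\log p+5 .
$$

*The upper bound is achieved by the algorithm with threshold.*

When $n=cp$ is much larger than $p\log p$, this reads $\tau^*\sim p\log p/n$. The Kiefer–Wolfowitz value $p/n$ is then multiplied by $\log p$, with leading constant one.

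### 4.2. The trace criterion and the bias

One could hope to gain by using A-optimal steps, or a reconstruction other than least squares. Neither changes the exponents.

**Theorem 5.** *Fix $c>1$. There is $C=C(c)$ such that the following holds for large $p$ and every rule using at most $cp$ points.*

*(a) For some finite set $E$ and some sequence of $p$ births, at some step,*

$$
\frac1{|E|}\sum_{t\in E}d_{\mathbf x_k,V_k}(t)\ge p^{\frac1{c-1}}(\log p)^{-C}.
$$

*(b) For some finite set $E$ and some sequence of $p$ births, at some step,*

$$
\mathcal L(\mathbf x_k,V_k)\ge p^{\frac c{2(c-1)}}(\log p)^{-C}.
$$

**Remark 2.** *Smoothness alone does not help. Replace the points of $E$ by disjoint $C^\infty$ bumps of height one on equal subintervals of $[0,1]$. A measurement in a subinterval is at most as informative as one at the top of its bump, so the same lower bounds hold up to a constant.*

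### 4.3. Tensorized Schauder functions

The births in Theorem 5 react to the design. The factor $\log p$ already appears for births that ignore it.

Let $T_0,T_1$ be the Schauder functions of height one supported on $[0,\frac12]$ and $[\frac12,1]$. For independent fair bits $\omega_1,\dots,\omega_p$, define on $[0,1]^p\times[0,1]^p$

$$
\Lambda_k(y,z)=(T_0-T_1)(z_k)\prod_{i\le k}T_{\omega_i}(y_i).
$$

**Theorem 6.** *For these births, every rule, possibly randomized, that uses at most $n$ points satisfies*

$$
\mathbb E\max_{k\le p}\delta(\mathbf x_k,V_k)\ge\frac{p(\log p-3)}{n}.
$$

## 5. Conclusion

The cost of selecting the model during the experiment is given by $(1+\tau^*)^{c-1}=p(\log p)^{O(1)}$. The sequential D-optimal algorithm achieves it without any knowledge of the selection method. On smooth multi-resolution families, it loses only a constant factor.

Several questions remain. The power of $\log p$ in Theorem 4 is not determined. We do not know the polynomial exponent for randomized rules when the births are independent of the design. Finally, our results concern the design: whether a particular annealing scheme finds a model of small bias is a separate question.

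## 6. Appendix

We begin with classical facts; see [5] for the determinant identities.

**Proposition 1.** *Let $\mathbf x$ have $n$ points, let $\dim V=p$, and let $M_V(\mathbf x)$ be invertible.*

*(a) We have $\det M_V(\mathbf x\cup\xi)=(1+d_{\mathbf x,V}(\xi))\det M_V(\mathbf x)$. The function $d_{\mathbf x,V}$ is at most $1$ on $\mathbf x$ and is nondecreasing in $V$.*

*(b) We have $\delta\ge p/n$. If $\mathbf x$ maximizes the determinant among designs of $n$ points, then $\delta\le p/(n-p+1)$.*

*(c) Inequality (2) holds, and $\|g\|_\infty\le(1+\mathcal L)\max_{\mathbf x}|g|$ for every $g\in V$.*

*Proof:* Part (a) follows from the rank-one update formula and from (1).

For (b), the values of $d_{\mathbf x,V}$ on $\mathbf x$ sum to $p$, which gives the lower bound. Now make a D-step and remove the point of smallest variance among the $n+1$. The determinant is multiplied by at least $(1+\delta)(1-p/(n+1))$. For an optimal design this factor is at most $1$.

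For (c), least squares reproduces $V$, and its weights at $t$ satisfy $\sum_i w_i(t)^2=d_{\mathbf x,V}(t)$. Hence $\sum_i|w_i(t)|\le\sqrt{n\delta}$, which gives (2) and Remark 1. Finally, let $a=\max_{\mathbf x}|g|$ and let $\eta$ be $g$ minus its truncation to $[-a,a]$. Then $\eta$ vanishes on $\mathbf x$, so it is reconstructed as $0$. Thus $\|g\|_\infty-a\le\|\eta\|_\infty\le\mathcal La$. This last argument does not use invertibility. □

Two lemmas describe the effect of a move. Suppose that $M_V(\mathbf x)$ is invertible and that a birth gives $V'=V\oplus\mathbb R\Lambda$. Let $g$ be the least squares residual of $\Lambda$ on $V$ for the design $\mathbf x$, normalized by $\|g\|_\infty=1$. Put $s=\|g\|_{\mathbf x}^2$, which may be zero.

We equip $V'$ with the basis of $V$ followed by $g$, so that $M_{V'}(\mathbf x)=\mathrm{diag}(M_V(\mathbf x),s)$. If $\mathbf x'$ is obtained by $\nu$ D-steps for $V'$, set

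$$
R=\frac{\det M_{V'}(\mathbf x')}{\det M_V(\mathbf x)}.
$$

**Lemma 1.** *If $\nu=1$, then $R\ge1+s$. The algorithm with threshold $\tau$ stops after a finite number $\nu\ge0$ of steps, and then*

$$
R\ge(1+\tau)^{\nu-1},\qquad R\ge e^{-1}\max(s,1,1/\tau)\,(1+\tau)^{\nu-1}.\tag{4}
$$

*Proof:* For every $\xi$,

$$
\det M_{V'}(\mathbf x\cup\xi)=\det M_V(\mathbf x)\,\big[s(1+d_{\mathbf x,V}(\xi))+g(\xi)^2\big].
$$

A point where $|g|=1$ gives the first claim. Each later step multiplies the determinant by more than $1+\tau$. Since the determinant is bounded by a polynomial in the number of points, the algorithm stops.

After $j$ steps, the squared design norm of $g$ is at most $s+j$. Hence $\delta\ge1/(s+j)$ by (1), and in particular $s+\nu\ge1/\tau$. If $\nu=0$, then $R=s\ge1/\tau$, which implies both inequalities in (4).

If $\nu\ge1$, the first inequality follows from $R\ge(1+s)(1+\tau)^{\nu-1}$. Let $j_0\le\nu$ be the least positive integer with $s+j_0\ge1/\tau$. For $j\ge1$, step $j+1$ multiplies the determinant by at least $(s+j+1)/(s+j)$. Therefore

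$$
R\ge(s+j_0)(1+\tau)^{\nu-j_0}.
$$

We have $s+j_0\ge\max(s,1,1/\tau)$. Moreover $j_0-1\le1/\tau$, so $(1+\tau)^{j_0-1}\le e$. □

Fix $m\ge1$ and define

$$
\Psi(\mathbf x,V)=\sup_\zeta\ \log\frac{\det M_V(\mathbf x+\zeta)}{\det M_V(\mathbf x)},
$$

where $\zeta$ ranges over the finitely supported positive measures of mass $m$. This quantity is finite, nonnegative and independent of the basis. It vanishes at the start of the algorithm.

**Lemma 2.** *Assume that all dimensions are at most $p$.*

*(a) A death does not increase $\Psi$.*

*(b) A D-step from an invertible matrix changes $\Psi$ by at most $p/m-\log(1+\delta)$.*

*(c) A birth followed by $\nu$ D-steps, with $R>0$, changes $\Psi$ by at most $\nu p/m+\log\big((s+m)/R\big)$.*

*Proof:* If $W\subset V$, then in an adapted basis $\det M_V$ is the product of $\det M_W$ and the determinant of a Schur complement. The Schur complement is nondecreasing in the design, which proves (a).

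Let $\mathbf z$ consist of $\nu$ points. The measure $\zeta'=\frac{m}{m+\nu}(\mathbf z+\zeta)$ has mass $m$, and $\mathbf x+\mathbf z+\zeta\le(1+\nu/m)(\mathbf x+\zeta')$. Thus

$$
\det M_V(\mathbf x+\mathbf z+\zeta)\le(1+\nu/m)^{\dim V}e^{\Psi(\mathbf x,V)}\det M_V(\mathbf x).\tag{5}
$$

With $\nu=1$, this and Proposition 1(a) give (b).

For (c), the last diagonal entry of $M_{V'}(\mathbf x+\mathbf z+\zeta)$ is at most $s+\nu+m\le(s+m)(1+\nu/m)$. Fischer's inequality and (5), with $\dim V\le p-1$, yield

$$
\det M_{V'}(\mathbf x+\mathbf z+\zeta)\le(s+m)\,e^{\nu p/m}\,e^{\Psi(\mathbf x,V)}\det M_V(\mathbf x).
$$

It remains to divide by $\det M_{V'}(\mathbf x')=R\det M_V(\mathbf x)$. □

**Proof of Theorem 1:** By Lemma 1, the information matrix is invertible before each move.

For (a), take $m=pn/b$. A birth iteration increases $\Psi$ by at most $p/m+\log m$, because $(s+m)/(s+1)\le m$. Summing over all iterations gives

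$$
0\le\frac{np}{m}+b\log m-\sum_{k\text{ not a birth}}\log(1+\delta_k).
$$

Since $np/m=b$, this is the claim.

For (b), take $m=pc$ and put $\ell=\log(1+\tau)$. Deaths require no new point. By (4) and Lemma 2, a birth costing $\nu$ points changes $\Psi$ by at most

$$
\frac\nu c+1+\log\big(1+pc\min(1,\tau)\big)-(\nu-1)\ell .
$$

By (3), this is at most

$$
\frac\nu c-1+(c-1)\ell-(\nu-1)\ell=(c-\nu)\Big(\ell-\frac1c\Big).
$$

Condition (3) also gives $\ell>1/c$. Since $\Psi$ starts at zero and stays nonnegative, the sum of $c-\nu$ over the first $b$ births is nonnegative. □

**Proof of Theorem 2:** Write $n_k=|\mathbf x_k|$, $\nu_k=n_k-n_{k-1}$ and $\ell_k=\log(eck)/(c-1)$. Use the basis $g_1,g_2,\dots$ of successive normalized residuals. The first inequality in (4) and Hadamard's inequality give

$$
A_k:=\sum_{i\le k}(\nu_i-1)\ell_i\le\log\det M_{V_k}(\mathbf x_k)\le k\log n_k .
$$

Put $B_0=0$ and $B_k=k\log(ck)$. Then $B_k-B_{k-1}\le\log(eck)=(c-1)\ell_k$.

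Suppose that $K$ is the first index with $n_K>cK$. We have $A_k\le B_k$ for $k<K$, and $A_K\le B_K+(n_K-cK)/c$. As $\ell_k$ increases, summation by parts gives

$$
\begin{aligned}
n_K-K&=\frac{A_K}{\ell_K}+\sum_{k<K}A_k\Big(\frac1{\ell_k}-\frac1{\ell_{k+1}}\Big)\\
&\le\sum_{k\le K}\frac{B_k-B_{k-1}}{\ell_k}+\frac{n_K-cK}{c\,\ell_K}\le(c-1)K+\frac{n_K-cK}{c\,\ell_K}.
\end{aligned}
$$

This is impossible because $c\,\ell_K>1$. The bound on $\delta$ holds by construction, and the bound on $\mathcal L$ follows from (2). □

For multi-resolution families, Hadamard's inequality can be improved.

**Lemma 3.** *Under (H1) and (H2), any $k$ functions of the family and any $k$ points satisfy $|\det(\Lambda_\lambda(t_i))|\le\rho^k$.*

*Proof:* We may assume that the functions and the points are distinct. Order the points so that those in any dyadic cube are consecutive. Replace each row but the first by its difference with the preceding row, which does not change the determinant. Consider an entry in row $i$ and in a column of level $j$.

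Suppose first that $i\ge2$ and that $t_{i-1},t_i$ lie in the same cube of level $j$. Let $l_i\ge j$ be the last level at which they share a cube. The entry is at most $H2^{-\alpha(l_i-j)}$ in absolute value, and row $i$ has at most $2S$ nonzero entries per level. Entries of this type therefore have absolute sum at most $2SH/(1-2^{-\alpha})$ in each row.

Otherwise, $t_i$ is the first point of its cube of level $j$ and, if $i\ge2$, $t_{i-1}$ is the last point of its own. The function is nonzero on at most $S$ such cubes. Entries of this type have absolute sum at most $2S$ in each column.

The absolute sum of all entries is thus at most $\rho k$. The determinant is bounded by the product of the $\ell^1$ norms of the columns, hence by $\rho^k$. □

**Proof of Theorem 3:** Let $n=|\mathbf x_k|$. By the Cauchy–Binet formula and Lemma 3, the determinant in the basis $(\Lambda_\lambda)$ is at most

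$$
\binom nk\rho^{2k}\le(e\rho^2n/k)^k.
$$

By (H3), each residual has uniform norm at least $\kappa$ before normalization. Passing to the basis $g_1,\dots,g_k$ therefore multiplies the determinant by at most $\kappa^{-2k}$. The second inequality in (4) gives

$$
(e\tau)^{-k}(1+\tau)^{n-k}\le\Big(\frac{e\rho^2n}{\kappa^2k}\Big)^k .
$$

Put $y=n\tau/k$. Since $2^\tau\le1+\tau\le2$, we obtain

$$
2^y\le2(e\rho/\kappa)^2y\le4(e\rho/\kappa)^2\,2^{y/2}.
$$

Hence $y\le C_0$. □

We turn to the lower bounds. From now on, $M_k$ is the information matrix of $\mathbf x_k$ in the basis $\Lambda_1,\dots,\Lambda_k$, and $d_k=d_{\mathbf x_k,V_k}$. We keep the notation $n_k,\nu_k$.

**Proof of Theorem 6:** The vector $(\Lambda_1,\dots,\Lambda_k)$ takes every value in $\{-1,1\}^k$. Averaging over these values gives

$$
\delta(\mathbf x_k,V_k)\ge\mathrm{Tr}\,M_k^{-1}\ge\sum_{i\le k}\frac1{(M_k)_{ii}} .
$$

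The resulting bound on $\delta$ is trivial if $M_k$ is singular.

Let $r_i$ count the points of $\mathbf x_{i-1}$ at which $\prod_{l\le i}T_{\omega_l}(y_l)\ne0$. Then $(M_k)_{ii}\le r_i+n_k-n_{i-1}$. The bit $\omega_i$ is independent of the past and $T_0T_1=0$, so

$$
\mathbb Er_i\le\tfrac12\,\mathbb E(r_{i-1}+\nu_{i-1}).
$$

As $r_1=0$, it follows that $\sum_i\mathbb Er_i\le n$.

Fix $j=k-i+1$. There are $p-j+1$ such pairs $(i,k)$, and the expected sum of their entries $(M_k)_{ii}$ is at most $(j+1)n$. The Cauchy–Schwarz and Jensen inequalities give

$$
\mathbb E\sum_{k\le p}\delta(\mathbf x_k,V_k)\ge\sum_{j=1}^p\frac{(p-j+1)^2}{(j+1)n}\ge\frac{p^2(\log p-3)}n .
$$

Dividing by $p$ ends the proof. □

For smaller budgets we need functions in general position. Let $1+1/\log p\le c\le\log^2p$, and put

$$
n=cp,\qquad h=(c-1)p,\qquad q=\lceil h/\log p\rceil,\qquad E=\{1,\dots,p^3\}.
$$

Given a $p^3\times p$ matrix $G$ with rows $G_t\in\mathbb R^p$, we use the births

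$$
\Lambda_k(t)=G_{tk}\,\mathbf 1\{t\notin\mathbf x_{k-1}\}.\tag{6}
$$

A point of $\mathbf x_k$ that does not occur in $\mathbf x_{k-1}$ is called *fresh at step $k$*. If some step has no fresh point, then $\Lambda_k$ vanishes on the design and our criteria are infinite.

A *history* is a sequence $\mathbf x_1\subset\dots\subset\mathbf x_p$ with at most $n$ points and a fresh point at each step, together with a set $F$ of $q$ points outside $\mathbf x_p$. The points of $F$ serve only in the analysis. We call them fresh at step $p+1$.

**Lemma 4.** *For large $p$, uniformly in $c$, there is a matrix $G$ with the following properties.*

*(i) All entries satisfy $0<G_{tk}^2\le10\log p$. For every set $Y$ of at most $n$ points, $\sum_{t\notin Y}G_tG_t^T\succeq\frac12p^3\,\mathrm{Id}$.*

*(ii) Every history satisfies $\det M_{V_p}(\mathbf x_p\cup F)\ge(q/2e)^p$.*

*(iii) Every history satisfies, each fresh point being counted once,*

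$$
\sum_{k=2}^{p+1}\ \sum_{t\text{ fresh at step }k}\frac{d_{k-1}(t)}{\mathrm{Tr}\,M_{k-1}^{-1}}\le24(n+q)\log p .
$$

*Proof:* Take independent standard Gaussian entries. We show that each property holds with probability tending to one.

The bound on the entries follows from a union bound. The expected squared Frobenius norm of $G^TG/p^3-\mathrm{Id}$ is $p(p+1)/p^3$. Removing at most $n$ rows changes $G^TG$ by at most $10np\log p=o(p^3)$ in norm. This proves (i).

Property (i) makes the functions (6) linearly independent. It also makes each $M_k$ invertible, since one fresh point per step gives a triangular submatrix with nonzero diagonal.

For (ii), fix distinct points $\xi_1,\dots,\xi_p$ and a disjoint set $F$ of size $q$. Let $A$ be the corresponding $(p+q)\times p$ submatrix of $G$, with the entries of row $\xi_k$ after column $k$ replaced by zero. If $\xi_k$ is fresh at step $k$ for every $k$, then $M_{V_p}(\mathbf x_p\cup F)\succeq A^TA$.

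Column $k$ of $A$ is a standard Gaussian vector on $p-k+1+q$ rows. The later columns span a subspace of dimension $p-k$ supported on the same rows. Orthogonalizing from the last column to the first, as in Bartlett's decomposition, shows that $\det A^TA$ is a product of $p$ independent $\chi^2_{q+1}$ variables. With $a=\lfloor q/4\rfloor$,

$$
\mathbb E(\chi^2_{q+1})^{-a}=\prod_{i=1}^a(q+1-2i)^{-1}\le(2/q)^a .
$$

Markov's inequality gives $\mathbb P\big(\det A^TA<(q/2e)^p\big)\le e^{-ap}$. There are at most $p^{3(p+q)}$ choices of the points. Since $q\ge p/\log^2p$, the union bound tends to zero.

For (iii), fix a history. The matrix $M_{k-1}$ and the terms of the earlier steps depend only on the rows indexed by $\mathbf x_{k-1}$. Given these rows, the terms of step $k$ are independent. Each of them is a convex combination $Q$ of $\chi^2_1$ variables, so $\mathbb Ee^{Q/4}\le\sqrt2$.

The inequality in (iii) therefore fails with probability at most $2^{(n+q)/2}p^{-6(n+q)}$. A history is specified by $F$ and by the location and step of each point. There are thus at most $(p^4+1)^np^{3q}\le p^{5(n+q)}$ histories, and the union bound again tends to zero. □

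**Lemma 5.** *Take $G$ as in Lemma 4. Let $\mathbf z$ consist of $\nu\ge1$ points, and let $\bar d$ be the mean of $d_{k-1}$ over $\mathbf z$. Then*

$$
\det M_{V_k}(\mathbf x_{k-1}\cup\mathbf z)\le(10e\,\nu\log p)\,(1+\bar d)^{\nu-1}\det M_{k-1}.
$$

*Proof:* Let $W$ be the $\nu\times(k-1)$ matrix of values of the old functions on $\mathbf z$, and let $\phi$ be the vector of values of $\Lambda_k$. Put $\Gamma=\mathrm{Id}+WM_{k-1}^{-1}W^T$. Since $\Lambda_k$ vanishes on $\mathbf x_{k-1}$, the Schur complement and Woodbury formulas give

$$
\det M_{V_k}(\mathbf x_{k-1}\cup\mathbf z)=\det M_{k-1}\cdot\det\Gamma\cdot\phi^T\Gamma^{-1}\phi .
$$

The product of the last two factors is at most $|\phi|^2$ times the product of the $\nu-1$ largest eigenvalues of $\Gamma$. As $\mathrm{Tr}\,\Gamma=\nu(1+\bar d)$, the arithmetic–geometric mean inequality bounds the latter product by $e(1+\bar d)^{\nu-1}$. Finally, $|\phi|^2\le10\nu\log p$. □

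**Proof of Theorem 4:** *Upper bound.* Put $u=\log p+\log\log p+5$ and choose $\tau$ with $(c-1)\log(1+\tau)=u$. If $c\le2$, then $c\min(1,\tau)\le2$. If $c\ge2$, then

$$
c\min(1,\tau)\le\tfrac32c\log(1+\tau)\le3u.
$$

In both cases (3) holds for large $p$, and Theorem 1(b) applies.

*Lower bound for $c\ge\log^2p$.* Theorem 6 gives $\tau^*\ge y:=(\log p-3)/c$, and $y\le1/\log p$. Therefore

$$
(c-1)\log(1+\tau^*)\ge(\log p-3)(1-1/\log p)^2\ge\log p-5 .
$$

*Lower bound for $c\le\log^2p$.* Use the births (6), and suppose that a rule keeps $d_k\le\tau$ for every $k$. Complete its designs into a history with any admissible $F$.

We apply Lemma 5 at each step, noting that $\prod_k\nu_k\le c^p$ and $\sum_k(\nu_k-1)\le h$. Adding the points of $F$ then multiplies the determinant by at most $(1+\tau)^q$. Together with Lemma 4(ii), this gives

$$
(q/2e)^p\le(10ec\log p)^p\,(1+\tau)^{h+q}.
$$

For large $p$ we have $q/c\ge p/(2\log^2p)$ and $q\le2h/\log p$. Hence

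$$
(c-1)\log(1+\tau)\ge\frac{\log p-3\log\log p-6}{1+2/\log p}\ge\log p-3\log\log p-8.\qquad\square
$$

**Proof of Theorem 5:** Constants in this proof may depend on $c$.

(a) Use the births (6), and let $J$ be the largest mean of $d_k$ over $E$ for $k\le p$. Lemma 4(i) gives $\mathrm{Tr}\,M_k^{-1}\le2J$.

Let $\nu'_k$ be the number of distinct fresh points at step $k$, and let $\bar d_k$ be the mean of $d_{k-1}$ over them. Apply Lemma 5 to these points. Every other point of the step is a repetition, and multiplies the determinant by at most $2$. Adding $F$ multiplies it by at most $(1+\bar d_{p+1})^q$. By Lemma 4(ii),

$$
p\log p-O(p\log\log p)\le\sum_{k\le p}(\nu_k'-1)\log(1+\bar d_k)+q\log(1+\bar d_{p+1}).
$$

The coefficients on the right sum to at most $h+q$, and $\bar d_1=0$. By concavity and Lemma 4(iii), the right side is at most

$$
(h+q)\log\Big(1+\frac{48J(n+q)\log p}{h+q}\Big).
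$$

Since $(h+q)/p=c-1+O(1/\log p)$, we get $J\ge p^{1/(c-1)}(\log p)^{-C}$.

(b) We use the theorem of Kashin, Garnaev and Gluskin [19, 20]. It states that, for $1\le r<L$, there is a subspace $U\subset\mathbb R^L$ of dimension $r$ such that

$$
\|\beta\|_2^2\le C_1\frac{\log(eL/r)}{r}\,\|\beta\|_1^2\qquad\text{for all }\beta\perp U,\tag{7}
$$

where $C_1$ is an absolute constant.

Put $r=\lceil p/\log p\rceil$, $p'=p-r$ and $c'=cp/p'=c+O(1/\log p)$. Take $E$ and $G$ as in Lemma 4 for $(p',c')$, and take $U\subset\mathbb R^E$ satisfying (7). After an arbitrarily small perturbation, which at most doubles $C_1$, the space $U$ meets each of the finitely many possible spans of the functions (6) only at zero.

The first $r$ births form a basis of $U$, and the next $p'$ births are given by (6). Let $V_k$ denote the span of the first $k$ functions (6), so that the actual model is $U\oplus V_k$. The points placed during the first $r$ births are counted in $\mathbf x_1$. The proof of Theorem 4 provides a step $k$ such that

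$$
\delta(\mathbf x_k,V_k)\ge p^{1/(c-1)}(\log p)^{-C}>1 .
$$

Let $\mathcal L=\mathcal L(\mathbf x_k,U\oplus V_k)$, which we may assume finite. Then $M_k$ is invertible, and the maximum of $d_k$ is attained at some $t\notin\mathbf x_k$.

By Proposition 1(c) and the Hahn–Banach theorem, there are weights $w$ on the distinct points of $\mathbf x_k$ such that

$$
\|w\|_1\le1+\mathcal L,\qquad g(t)=\sum_\xi w_\xi\,g(\xi)\quad\text{for all }g\in U\oplus V_k .
$$

The Cauchy–Schwarz inequality and (1) give $d_k(t)\le\|w\|_2^2$. The vector $\beta=\mathbf 1_{\{t\}}-w$ is orthogonal to $U$, so (7) yields

$$
d_k(t)\le\|\beta\|_2^2\le C\,\frac{\log^2p}{p}\,(2+\mathcal L)^2 .
$$

Hence $(2+\mathcal L)^2\ge p^{1+1/(c-1)}(\log p)^{-C}$, after enlarging $C$. This proves (b). □
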